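# When Satisfiable Horn Clauses Have Linear Arithmetic Solutions: A Trichotomy for Inequalities over the Ordered Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many solvers prove constrained Horn clauses satisfiable by exhibiting a solution in linear arithmetic (*LA*). De Angelis, Fioravanti, Pettorossi and Proietti showed that such a solution need not exist, and asked for general criteria under which it does. We answer this question for every class of integer clauses specified by a set Γ of permitted linear inequalities, assuming that comparisons between variables and with constants are always permitted.

There are exactly three cases, and they can be read off the inequalities. In the first, every satisfiable set of clauses has an *LA*-solution, and satisfiability is decidable. In the second, both statements hold for *linear* clauses (those with at most one atom in the premise) and both fail for arbitrary clauses. In the third, both fail already for linear clauses. The second case contains a new decidable class, which extends gap-order constraints with inequalities such as $Y\le 2X$, and whose least models need not be definable in *LA*. As a consequence, we determine the sets Γ for which linearization followed by *LA*-solving is complete.

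**Keywords:** Program verification, Constrained Horn clauses, Linear arithmetic, Gap-order constraints, Decidability.

## 1 Introduction

A standard way of verifying a program is to encode its correctness as a set of constrained Horn clauses (CHCs) and to search for an interpretation of the predicates by linear arithmetic constraints that makes all clauses true. Such an interpretation is called an *LA-solution*.

This method is incomplete. De Angelis et al. (2015) exhibited a satisfiable set of clauses, encoding the correctness of a Fibonacci program, that has no *LA*-solution. They introduced a transformation, called *linearization*, after which a solution does exist. Their paper closes with a problem: find general criteria that tell, for a class $\mathcal H$ of clauses and a class $\mathcal D$ of constraints, whether every satisfiable finite set of clauses in $\mathcal H$ has a solution in $\mathcal D$.

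In this paper we solve that problem for the classes $\mathcal H$ obtained by choosing (i) which linear inequalities may occur, besides order comparisons, and (ii) whether the clauses must be linear. We take $\mathcal D$ to be *LA*. The answer is the same for every larger $\mathcal D$ in which solutions can be enumerated and checked.

First, we show that very weak inequalities destroy completeness, even for linear clauses. The single inequality $X+Y\le 3Z$ is enough, and so is the pair $Y\le 2X$, $X+Y\ge 0$.

Then, we show that completeness holds in all the remaining cases. For arbitrary clauses, what remains is close to the classes of Revesz (1993; 1998), whose least models can be computed in closed form. For linear clauses, more remains: one may add all inequalities $Y\le\alpha X+\gamma$ with rational $\alpha>1$ to the gap-order constraints. Linear clauses can then define exponential relations, and nonlinear clauses can simulate counter machines. Nevertheless, every satisfiable set of linear clauses has a solution built from comparisons alone. This is our main technical result. Its proof shortens spurious counterexamples until they become genuine.

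Section 2 states the classification. Sections 3 and 4 prove its negative and positive parts, and Section 5 discusses related work. The combinatorial theorem on which Section 4 rests is proved in the Appendix.

## 2 Classifying Constrained Horn Clauses by Their Inequalities

### 2.1 Clauses and Solutions

Variables range over $\mathbb Z$. An *inequality* has the form $a_1X_1+\dots+a_nX_n\ge c$, with distinct variables, nonzero integer coefficients, and $c\in\mathbb Z$. By dividing and rounding, we assume that the coefficients have greatest common divisor 1. An equality counts as two inequalities.

**Definition 1 (Γ-clause).** Let Γ be a possibly infinite set of inequalities. A *Γ-constraint* is built by conjunction and disjunction from:

1. the *comparisons* $X<Y$, $X\le Y$, $X\le k$ and $X\ge k$, for $k\in\mathbb Z$;
2. members of Γ, with their variables replaced by arbitrary variables.

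A *Γ-clause* has the form $H\leftarrow c,A_1,\dots,A_m$, where $c$ is a Γ-constraint, the $A_i$ are atoms, and $H$ is an atom or *false*. All arguments of atoms are variables. The clause is a *goal* if $H$ is *false*, and it is *linear* if $m\le1$.

Sets of clauses are always finite. A set is *satisfiable* if some interpretation of its predicates by relations on $\mathbb Z$ makes all its clauses true. It is *LA-solvable* if these relations can be defined by conjunctions and disjunctions of linear inequalities, which need not belong to Γ.

Unsatisfiability and *LA*-solvability are both semidecidable. Therefore:

> $(\ast)$ If all satisfiable sets in a class are *LA*-solvable, then satisfiability is decidable for that class.

### 2.2 The Trichotomy

Every inequality is of exactly one of the following kinds, where $\alpha$ and $\gamma$ are rational.

| Kind | Form |
|---|---|
| gap | at most one variable, or $Y\ge X+k$ with $k\ge0$ |
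| lag | $Y\le X+k$ with $k\ge1$ |
| upper dilation | $Y\le\alpha X+\gamma$ with $\alpha>1$ |
| lower dilation | $Y\ge\alpha X+\gamma$ with $\alpha>1$ |
| positive | $a_1X_1+\dots+a_nX_n\ge c$ with $n\ge2$ and all $a_i>0$ |
| negative | $a_1X_1+\dots+a_nX_n\le c$ with $n\ge2$ and all $a_i>0$ |
| mixed | at least three variables, with coefficients of both signs |

We define the following families.

- *Neg* consists of the gap and the negative inequalities.
- *Pos* consists of the gap and the positive inequalities.
- $\mathit{Sum}_e$, for $e\in\mathbb Z$, consists of the gap inequalities, all $X+Y\ge c$ with $c\ge e$, and all $X+Y\le c$ with $c\le e$.
- *Upper* consists of *Neg* and the upper dilations.
- *Lower* consists of *Pos* and the lower dilations.

**Theorem 1 (Trichotomy).** *Let Γ be a set of inequalities.*

**(A)** *If Γ is contained in Neg, in Pos, or in some $\mathit{Sum}_e$, then every satisfiable set of Γ-clauses is LA-solvable, and satisfiability is decidable.*

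**(B)** *If* (A) *does not apply and Γ is contained in Upper or in Lower, then both conclusions hold for sets of linear Γ-clauses, and both fail for arbitrary sets of Γ-clauses.*

**(C)** *Otherwise, both conclusions fail already for sets of linear Γ-clauses.*

**Example 1.** The set $\{X+Y+Z\le7\}$ falls under (A). The set $\{Y\le2X,\ 2Y\le3X+1,\ X+Y\le0\}$ falls under (B), and reversing its last inequality moves it to (C). The linear clauses

$$p(X,Y)\leftarrow X\ge0,\ Y\le1 \qquad\qquad p(X',Y')\leftarrow X<X',\ Y'\le2Y,\ p(X,Y)$$

define the relation $X\ge0\wedge Y\le2^X$, which is not definable in *LA*. By (B), whichever linear $\{Y\le 2X\}$-clauses we add to them, the resulting set is either unsatisfiable or *LA*-solvable. □

The linearization transformation LIN of De Angelis et al. (2015) takes a set of linear clauses together with a set of nonlinear goals. By their Theorem 4, it terminates and returns an equisatisfiable set of linear clauses.

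**Corollary 1 (Completeness of Linearization).** *LIN maps every satisfiable input made of Γ-clauses to an LA-solvable set if and only if Γ falls under* (A) *or* (B). *In case* (B), *no algorithm transforms arbitrary sets of Γ-clauses into equisatisfiable sets of linear Γ-clauses.*

*Proof.* LIN only conjoins constraints and renames or equates variables, so it returns Γ-clauses. It leaves linear inputs unchanged. Both claims now follow from Theorem 1. □

Replacing every variable $X$ by $-X$ exchanges positive with negative inequalities, and upper with lower dilations. It preserves linearity, satisfiability and *LA*-solvability. We call this operation *mirroring*.

We write an upper dilation as $Y\le g(X)$, where $g(x)=\lfloor\alpha x+\gamma\rfloor$ is nondecreasing. Fix an integer $x_0>(|\gamma|+1)/(\alpha-1)$. Then $g(x)>x$ for $x\ge x_0$, and $g(x)<x$ for $x\le-x_0$. Moreover, $g^n(\pm x_0)=\pm\Theta(\alpha^n)$.

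## 3 Limitations of *LA*-solving Methods

By $(\ast)$, the negative claims of Theorem 1 follow from undecidability. We call Γ *wild* if satisfiability of linear Γ-clauses is undecidable.

A *Γ-program* is a nondeterministic flowchart whose steps are Γ-constraints on the old values of its variables, their new values, and some auxiliary variables. With one predicate per label, reachability of an error label becomes unsatisfiability of a set of linear Γ-clauses. A relation is *programmable* if it is the input-output relation of a Γ-program. By inlining, programmable relations may be used as steps.

### 3.1 Counting with an Approximate Successor

**Lemma 1.** *Let $h$ be a nondecreasing, unbounded real function on the integers $x\ge x_1$, and let $C\ge1$. Let $\mathit{step}$ be a relation such that every $x\ge x_1$ has a $\mathit{step}$-successor, and every such successor $y$ satisfies*

$$y\ge x_1\qquad\text{and}\qquad 1\le h(y)-h(x)\le C.$$

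*If $\mathit{step}$ is programmable, then Γ is wild. If it is the least-model relation of a predicate defined by Γ-clauses, then satisfiability of Γ-clauses is undecidable.*

*Proof.* We may assume $h(x_1)=0$. Consider a loop whose index starts at $x_1$ and advances by *step* as long as it is less than $x$. If $h(x)\ge1$, the loop makes between $h(x)/C$ and $2h(x)$ iterations.

Nest two such loops, start $y$ at $x_1$, and advance $y$ by *step* in each inner iteration. This defines a relation $\mathit{next}(x,y)$. When $h(x)\ge1$, some $y$ satisfies it, and every such $y$ obeys

$$|\log h(y)-2\log h(x)|\le D,\qquad\text{where } D=\log(4C^2).$$

Choose $s$ with $\mu=\log h(s)>3D$. Let $L_n$ be the set of integers reachable from $s$ by exactly $n$ applications of *next*. On $L_n$, the value of $\log h$ lies between $2^n(\mu-D)$ and $2^n(\mu+D)$. Hence the sets $L_n$ are nonempty and pairwise disjoint.

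Represent the counter value $n$ by any member of $L_n$. To test for zero, compare with $s$. To increment, apply *next*. To decrement $X$, generate $X'$ from $s$ by any number of applications of *next*, and check $\mathit{next}(X',X)$. If $X\in L_{n+1}$, this check can succeed, and it forces $X'\in L_n$.

Thus we can simulate two-counter machines, whose halting problem is undecidable (Minsky 1967). For the second claim, use *step* as an additional atom in the premises. □

**Lemma 2.** *Γ is wild in each of the following cases.*

1. *A lag is programmable.*
2. *Relations $Y\le g_1(X)$ and $Y\ge g_2(X)$ are programmable, where each $g_i$ is nondecreasing and $g_i(x)=\alpha_ix+O(1)$ with $\alpha_i>1$.*
3. *An upper dilation and a positive inequality are programmable, or a lower dilation and a negative inequality are.*

*Moreover, if Γ contains a dilation, then satisfiability of Γ-clauses is undecidable.*

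*Proof.* In each case we apply Lemma 1 with $x_1$ large.

(1) Take $X<Y\le X+k$ as *step*, and $h(x)=x$.

(2) Choose $p,q$ with $2<\alpha_2^p<\alpha_1^q$. Take $g_2^p(X)\le Y\le g_1^q(X)$ as *step*, and $h=\log_2$.

For the other two claims it suffices to define relations $Y\ge F(X)$, with $F(x)=\Theta(x^\delta)$ as $x\to\infty$, for arbitrarily large and arbitrarily small $\delta>0$. Indeed, take $F_1,F_2$ with exponents $\delta_1>2$ and $\delta_2<1/\delta_1$, and let *step* be

$$Y\ge F_1(X)\ \wedge\ X\ge F_2(Y).$$

For large $X$, this is satisfied by $Y=F_1(X)$, and it implies $X^2\le Y\le X^{2/\delta_2}$. So Lemma 1 applies with $h=\log_2\log_2$.

By mirroring, assume that the dilation is $Y\le g(X)$. For $r\ge1$, let $n(x)$ be the least $n\ge0$ with $g^{rn}(x_0)\ge x$. Then $\alpha^{r\,n(x)}=\Theta(x)$.

(3) Setting surplus variables to 0, we obtain $aY+bV\ge c$ with $a,b>0$. Start with $(U,V)=(x_0,-x_0)$ and repeat the step

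$$U'\le g^r(U),\quad V'\le g^s(V)$$

any number of times. Then check $X\le U$ and $aY+bV\ge c$. At least $n(X)$ iterations are needed, and each iteration lowers the largest possible value of $V$. The relation so defined is

$$Y\ge\big\lceil\big(c-b\,g^{s\,n(X)}(-x_0)\big)/a\big\rceil,$$

which has exponent $\delta=s/r$.

For the last claim, take $m\ge2$ and the clauses

$$q(X,U,V)\leftarrow X\le x_0,\ U<V$$

$$q(X,U_0,U_m)\leftarrow X\le g^r(X'),\ q(X',U_0,U_1),\dots,q(X',U_{m-1},U_m).$$

Here $X\le g^r(X')$ abbreviates a chain of $r$ dilations. It implies $n(X)\le n(X')+1$, and equality can be attained when $n(X)\ge1$. By induction, $q(X,U,V)$ holds iff $V-U\ge m^{n(X)}$. So $q(X,0,Y)$ has exponent $\delta=\log m/(r\log\alpha)$. □

### 3.2 Storing Words with One Mixed Inequality

For an inequality such as $X+Y\le3Z$ we use a different construction. Given the exact values of five parameters, a program can store words of length $k$. It then uses this memory to compute the parameters for length $k+1$.

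**Lemma 3.** *Suppose that $bZ\ge a_1X_1+a_2X_2+c$ is programmable, where $0<a_1<b$ and $a_2>0$. Then Γ is wild.*

*Proof.* Write the inequality as $Z\ge\varphi(X_1,X_2)$, where $\varphi(u,p)=\lceil(a_1u+a_2p+c)/b\rceil$, and let $\lambda=a_1/b$. Setting $X_2=0$ gives an upper dilation, with associated $g$ and $x_0$.

*Codes.* Let $k\ge1$ and $P=Hb^k$, where $H$ is a large constant. For $w\in\{0,1\}^k$, define $u_0=v_0=0$ and

$$u_t=\varphi(u_{t-1},\,a_2Pw_t),\qquad v_t=\varphi(v_{t-1},\,a_1P(1-w_t)).$$

Put $U(w)=u_k$, $V(w)=v_k$, and $N(w)=\sum_t w_t\lambda^{k-t}$. Since $\lambda<1$, we have

$$U(w)=\frac{a_2^2P}{b}N(w)+O(1),\qquad V(w)=\frac{a_1a_2P}{b}\big(N(1^k)-N(w)\big)+O(1),$$

with error bounds independent of $k$, $H$ and $w$. Hence $a_1U(w)+a_2V(w)$ is independent of $w$, up to $O(1)$.

Let $Q=\max_w\varphi(U(w),V(w))$. We say that a pair $(u,v)$ *codes* $w$ if

$$u\ge U(w),\qquad v\ge V(w),\qquad Q\ge\varphi(u,v).$$

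The pair $(U(w),V(w))$ codes $w$. If $(u,v)$ codes $w$, then $a_1u+a_2v\le a_1U(w)+a_2V(w)+O(1)$, and therefore $u=U(w)+O(1)$.

A nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$. So $w\ne w'$ implies $|N(w)-N(w')|\ge b^{1-k}$, and thus $|U(w)-U(w')|\ge H-O(1)$. Fix $H$ so large that $Q\ge0$ and every pair codes at most one word.

*Computing with codes.* Suppose that five variables hold the parameters

$$\pi(k)=\big(k,\ g^k(x_0),\ a_1P,\ a_2P,\ Q\big).$$

A loop can be forced to make exactly $k$ iterations by means of two variables. The first starts at 0, increases strictly in each iteration, and must end at most at $k$. The second starts at $x_0$, obeys $Y'\le g(Y)$, and must end at least at $g^k(x_0)$.

In such a loop, guess the bits $w_t$ and follow the recurrences for $u_t$ and $v_t$, with $\ge$ in place of $=$. At the end check $u\ge u_k$, $v\ge v_k$ and $Q\ge\varphi(u,v)$. By monotonicity of $\varphi$, this can succeed iff $(u,v)$ codes the guessed word.

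Several pairs can be read in one loop, while the control of the program runs a finite automaton on the guessed bits. Now, a configuration of a Turing machine with $k$ cells over a fixed alphabet is a fixed number of $k$-bit words. One move is checked by a finite automaton that reads the old and new configurations in parallel. By guessing codes for each new configuration and checking them, a Γ-program can simulate any computation in space $O(k)$. It can also perform steps on other variables under the control of that computation.

*Writing a number.* Suppose the simulated tape holds a number $n\ge0$ of $O(k)$ bits. We force a variable $Z$ to equal $n$ as follows.

- Start $A$ at 0 and apply $A'>A$ exactly $n$ times.
- Compute the least $m$ with $g^m(x_0)\ge n$. Start $B$ at $x_0$, apply $B'\le g(B)$ exactly $m$ times, and then apply $B'<B$ exactly $g^m(x_0)-n$ times.
- Check $A\le Z\le B$.

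The check can succeed iff $Z=n$.

*The reduction.* Given a Turing machine, initialize the parameters to the constants $\pi(1)$. In round $k$, simulate $k$ moves of the machine on the blank tape, and go to the error label if it halts. Otherwise compute $\pi(k+1)$, which takes space $O(k)$, write it into five spare variables, and replace $\pi(k)$ by it. The error label is reachable iff the machine halts. □

### 3.3 The Negative Part of Theorem 1

In case (B), Γ contains a dilation, so the last claim of Lemma 2 applies.

Now let Γ fall under (C). If it contains a lag, it is wild by Lemma 2(1).

Suppose that Γ contains a mixed inequality. By setting surplus variables to 0 and mirroring if necessary, we obtain $bZ\ge a_1X_1+a_2X_2+c$ with $a_1,a_2,b>0$.

- If $a_1<b$, Lemma 3 applies.
- If $a_1=b$, a sufficiently negative constant for $X_2$ gives a lag.
- If $a_1>b$, then $X_2=0$ gives a lower dilation and $Z=0$ gives a negative inequality, so Lemma 2(3) applies.

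Suppose that Γ contains neither a lag nor a mixed inequality. Since $\Gamma\not\subseteq\mathit{Upper}$, it contains a positive inequality or a lower dilation. Since $\Gamma\not\subseteq\mathit{Lower}$, it contains a negative inequality or an upper dilation. So, if Γ contains any dilation, Lemma 2(2) or 2(3) applies.

In the remaining case, Γ consists of gap, positive and negative inequalities, and is contained in no $\mathit{Sum}_e$. Then it contains a positive and a negative inequality that are not of the form $X+Y\ge c$ and $X+Y\le c'$ with $c'\le c$.

If all their coefficients are 1, we substitute constants for any surplus variables and obtain this form with $c'>c$. Then $\exists W\,(X+W\ge c\wedge Y+W\le c')$ is a lag.

Otherwise, by setting surplus variables to 0, we obtain $aX+bY\ge c$ and $a'X+b'Y\le c'$, where $a\ge b$, $a'\le b'$, and $\sigma=ab'/(a'b)>1$. The relations

$$\exists W\,(aX+bW\ge c\ \wedge\ a'Y+b'W\le c'),\qquad \exists W\,(aW+bY\ge c\ \wedge\ a'W+b'X\le c')$$

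have the forms $Y\le g_1(X)$ and $Y\ge g_2(X)$, with $g_i$ nondecreasing and $g_i(x)=\sigma x+O(1)$. So Lemma 2(2) applies. □

## 4 Completeness of *LA*-solving Methods

By mirroring and $(\ast)$, it remains to prove that satisfiability implies *LA*-solvability in three cases: arbitrary clauses over $\mathit{Sum}_e$, arbitrary clauses over *Neg*, and linear clauses over *Upper*.

We first normalize the given set $S$, without changing its solutions. We split disjunctions, make all argument variables in each clause distinct, and express gap inequalities by comparisons with auxiliary variables. In the same way, we reduce the sums of $\mathit{Sum}_e$ to $X+Y\ge e$ and $X+Y\le e$.

A *skeleton* is a finite tree of clauses of $S$, renamed apart, with a goal at the root. Each atom in a premise is identified with the head of one child. The set $S$ is unsatisfiable iff the constraints of some skeleton have a common integer solution.

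### 4.1 A Finite Abstraction

Fix positive integers $J$ and $K$ that exceed the absolute values of all constants in the comparisons of $S$. A value is *low* if it is at most $-J$, and *high* if it is at least $K$. The *type* of a tuple records the relative order of its entries, which entries are low or high, and the exact values of the others. For $\mathit{Sum}_e$ we take $J=K-e$, and we append the values $e-v_i$ to a tuple $v$ before taking its type. There are finitely many types of each arity, and each is definable in *LA*.

An *abstract refutation* is a skeleton together with a separate integer solution for the constraint of each clause occurrence, such that identified atoms receive tuples of the same type.

**Lemma 4.** *If $S$ has no abstract refutation, then it is LA-solvable.*

*Proof.* Consider trees defined like abstract refutations, except that the root has head predicate $p$. Interpret $p$ as the union of the types of their heads. Suppose that an integer valuation satisfies the premise of a clause under this interpretation. Attach to each atom of the premise a tree witnessing its type. If the clause is a goal, we obtain an abstract refutation, which is impossible. Otherwise we obtain a tree witnessing the type of the head. □

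The types in an abstract refutation can be *glued*: one assignment of rationals to the whole skeleton gives each clause occurrence the type of its own solution. To construct it, proceed from the root. Place new high values in $(K,\infty)$ and new low values in $(-\infty,-J)$, which is possible because these orders are dense and have no endpoints. For $\mathit{Sum}_e$, place whichever of $X$ and $e-X$ is high; this determines the other.

### 4.2 Arbitrary Clauses

Let $\Gamma\subseteq\mathit{Sum}_e$, and glue an abstract refutation. Replace the high values, including the appended ones, by integers above $K$ in the same order. Replace the low values symmetrically. All types are preserved, and they determine the truth of all constraints. So $S$ is unsatisfiable. By Lemma 4, this proves (A) for $\mathit{Sum}_e$.

From now on, $\Gamma\subseteq\mathit{Upper}$. Fix $J$ so large that $g(x)<x$ for every low $x$ and every dilation $Y\le g(X)$ of $S$. Fix $K_1\ge J$ so that, in any solution without low values of a negative inequality of $S$, all values are at most $K_1$. We consider only $K>K_1$ such that $g(K)\ge K$ for every dilation.

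Call a skeleton *annotated* if each clause occurrence has its own integer solution, and identified atoms agree on the relative order of their arguments and on which arguments are low. Gluing as above gives a total preorder on all its variables. This preorder extends the local orders, and the low variables come first.

**Lemma 5.** *In an annotated skeleton, any integer assignment to the non-low variables that satisfies the atomic constraints without low variables extends to a solution of all constraints.*

*Proof.* Go through the equivalence classes of low variables in decreasing order, and give each class a common, sufficiently small value. Consider a constraint at the moment when its lowest variable is assigned.

Comparisons between variables hold because we respect the preorder. A low variable occurs in no comparison $X\ge k$. Comparisons $X\le k$ and negative inequalities hold if the new value is small enough. If $Y\le g(X)$ contains a low variable, then by the choice of $J$ the variable $Y$ is low and strictly below $X$. So this constraint also holds if the new value is small enough. □

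Let $\Gamma\subseteq\mathit{Neg}$, and take an abstract refutation. Keep the exact values, and give the high variables integer values above $K$ in the glued order. Negative inequalities without low variables contain only exact values, so they still hold. By Lemma 5, $S$ is unsatisfiable. This completes the proof of (A).

### 4.3 Linear Clauses with Dilations

With dilations, an abstract refutation may be spurious: it may need more distinct high values than fit between $K$ and $g(K)$. For linear clauses we show that, when $K$ is large, it can be replaced by one that is short enough to fit.

Fix $d\ge1$, $M\ge2$, and a finite nonempty set $B$ of integers. A *gadget* is a finite directed graph with $d$ left ports and $d$ right ports, all distinct. Every node has a lower and an upper bound in $B\cup\{K\}$, where $K$ is a parameter. Every edge is labelled by one of the functions

$$t\mapsto t,\qquad t\mapsto t+1,\qquad t\mapsto\lceil(at+b)/M\rceil\quad(a,b\in\mathbb Z,\ 0<a<M).$$

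Functions of the last kind are *contractions*.

The graph of a word of gadgets is obtained by identifying the right ports of each letter with the left ports of the next. A *solution* is an integer valuation $v$ that respects all bounds and satisfies $v(x)\ge f(v(y))$ for every edge from $y$ to $x$ with label $f$. A word is *$K$-feasible* if it has a solution for the given value of $K$.

**Theorem 2 (Short Words).** *Let $\mathcal L$ be a regular language of nonempty words over a finite alphabet of gadgets. There is a constant $c$ such that, for all large $K$, if $\mathcal L$ contains a $K$-feasible word, then it contains one of length at most $\exp((\log\log K)^c)$.*

The proof is in the Appendix. We only use that this bound is $o(K)$.

**Theorem 3.** *Every satisfiable set of linear Upper-clauses has an LA-solution built from comparisons by conjunction and disjunction.*

*Proof.* Types are definable by comparisons. By the construction in Lemma 4, it suffices to assume that $S$ has an abstract refutation for every large $K$, and to prove that $S$ is unsatisfiable.

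The *pattern* of a solution of a clause's constraint records the relative order of the variables, which of them are low or high, and the values that lie in $(-J,K_1]$. There are finitely many patterns in all, even as $K$ varies.

To each clause with a pattern we associate a letter, whose gadget has the variables as nodes. The arguments of the head are the left ports, and those of the atom in the premise are the right ports. We pad with extra nodes so that there are $d$ ports on each side. Padding nodes and low variables are isolated and have both bounds equal to 0. The other variables have bounds $1-J$ and $K$, tightened as follows when we translate the constraints without low variables.

- A comparison with a constant becomes a bound.
- $X\le Y$ becomes an identity edge from $X$ to $Y$.
- $X<Y$ becomes a $+1$ edge from $X$ to $Y$ if $Y$ is not high. Otherwise it becomes the bound $Y\ge K$.
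- $Y\le g(X)$, solved for $X$, becomes a contraction edge from $Y$ to $X$.
- A negative inequality is replaced by bounding each of its variables from above by the value recorded in the pattern.

Let $\mathcal L$ consist of the words that spell a skeleton in which identified atoms agree on their relative order and on their low arguments. This language is regular and independent of $K$, and each of its words gives an annotated skeleton.

An abstract refutation gives a $K$-feasible word of $\mathcal L$: replace every high value by $K$ and every low value by 0. By Theorem 2, there is a $K$-feasible word of $\mathcal L$ with $N=o(K)$ variables. Take $K$ so large that $K-N>K_1$ and $g(K-N)\ge K$ for every dilation.

Let $v$ be a solution of this word, and let $r(X)\in\{1,\dots,N\}$ be the rank of $X$ in the glued preorder. For every non-low variable $X$, put

$$v'(X)=\min\big(v(X),\ K-N+r(X)\big).$$

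We check the original constraints without low variables.

- Upper bounds and negative inequalities hold because $v'\le v$. Lower bounds hold because $K-N>K_1$.
- A comparison that became an edge holds for both arguments of the minimum, and hence for $v'$.
- For any other comparison $X<Y$, we have $v(Y)=K$. Thus $v'(Y)=K-N+r(Y)>v'(X)$.
- Consider $Y\le g(X)$. If $v'(X)=v(X)$, it holds because $v'(Y)\le v(Y)$. Otherwise $g(v'(X))\ge g(K-N)\ge K\ge v'(Y)$.

By Lemma 5 the skeleton has an integer solution, so $S$ is unsatisfiable. □

This completes the proof of Theorem 1.

## 5 Conclusions and Related Work

We have determined, for every set of integer inequalities added to the comparisons, whether satisfiability implies *LA*-solvability, both for linear and for arbitrary clauses. In these classes the implication holds exactly when satisfiability is decidable. Where it fails, no effective transformation and no effectively checkable assertion language can restore completeness.

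The question, the notion of *LA*-solvability, and the semidecidability argument behind $(\ast)$ come from De Angelis et al. (2015). The same authors later studied when unfold/fold rules preserve the existence of definable models (De Angelis et al. 2018). That work compares sets of clauses before and after a transformation, and does not classify constraint languages.

The closest earlier results are those of Revesz. He gave closed-form evaluations of Datalog with gap-order constraints (1993), and with positive, negative or half-addition constraints (1998). Case (A) is essentially a combination of these classes, and our contribution there is that they cannot be enlarged. Gap-order transition systems were analysed further by Čerāns (1994) and by Bozzelli and Pinchinat (2014). Undecidability for unrestricted difference constraints is classical; see Revesz (1999). Example 1 shows that closed-form evaluation in *LA* does not extend to case (B). To our knowledge, that case and the exact boundary for linear clauses are new.

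Leroux (2010) proved that non-reachability in vector addition systems always has a Presburger certificate, although reachability sets need not be Presburger-definable. Theorem 3 has the same form. Vector addition systems restrict how variables are tested and copied, and limit Datalog (Kaminski et al. 2017) restricts how predicates use numbers. We restrict only the inequalities and the number of atoms in a premise. Classification by permitted relations is standard for constraint satisfaction problems, including those over the ordered integers (Bodirsky et al. 2018).

The proof of Theorem 2 uses the factorization forests of Simon (1990), a usual tool for boundedness problems of automata with counters (Colcombet 2009). Its use of widely separated thresholds is in the spirit of Rackoff (1978).

Two questions remain open. We have not determined the complexity of case (B). Also, our classification concerns individual inequalities: it does not cover divisibility constraints, or languages in which an inequality may occur only inside a prescribed compound constraint.

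## Appendix

**Proof of Theorem 2 (Short Words).** Constants hidden in $O(\cdot)$ depend only on the alphabet and on $\mathcal L$. Let $K$ be large, and let $w$ be a shortest $K$-feasible word of $\mathcal L$. Solutions are closed under pointwise minimum, so $w$ has a least solution $v$. Its values lie between $\min B$ and $K$.

### Walks

For a directed walk $\omega$, possibly empty, let $f_\omega$ be the composition of its labels. Let $k(\omega)$ be its number of contractions, and let its *slope* $\beta(\omega)$ be the product of their coefficients $a/M$. Fix $\rho\in(0,1)$ that bounds all these coefficients from above.

The function $f_\omega$ is nondecreasing. The value $v(x)$ is the maximum of $f_\omega(s)$ over all walks $\omega$ ending at $x$, where $s$ is the lower bound of the first node of $\omega$. We use three facts.

- **(W1)** $f_\omega(t)-\beta(\omega)t$ depends only on $t$ modulo $M^{k(\omega)}$.
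- **(W2)** $|f_\omega(t)-f_\omega(t')|\le\rho^{k(\omega)}|t-t'|+O(1)$.
- **(W3)** If $\omega$ lies in a factor of $w$ of length $L$, then $|f_\omega(t)-\beta(\omega)t|=O(L)$.

The first two follow by induction on the walk. For (W3), a stretch without contractions cannot use a $+1$ edge twice, because $w$ has a solution. So each stretch adds $O(L)$, and the contractions damp these contributions geometrically.

The *rounded slope* of a walk is its slope if this is at least $1/K$, and 0 otherwise. There are $(\log K)^{O(1)}$ rounded slopes. For $|t|\le K$, (W3) also holds with the rounded slope.

### Reduction to idempotent blocks

Map each word to the pair consisting of its action on a fixed deterministic automaton for $\mathcal L$, and the relation of reachability without contractions among its $2d$ ports. This is a morphism onto a finite semigroup.

Simon's theorem (1990) states that, for every morphism into a finite semigroup, every word has a factorization tree whose height is bounded independently of the word. The leaves are the letters. Each internal node either has two children, or has children that all map to the same idempotent.

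**Claim.** *Let $u_1\cdots u_n$ be a factor of $w$, where the $u_i$ have length at most $\ell$ and all map to the same idempotent. Put $\Lambda=\ell+\log K$. Then $\log n\le(\log\Lambda)^{O(1)}$.*

Applying the Claim once for each level of the tree gives $\log|w|\le(\log\log K)^{O(1)}$, which is the theorem.

To prove the Claim, let *cut* $i$, for $1\le i<n$, be the tuple of ports between $u_i$ and $u_{i+1}$. For an index $x\in\{1,\dots,d\}$, write $x^i$ for the $x$-th node of cut $i$, and $v^i_x$ for its value.

Deleting $u_{i+1}\cdots u_j$ leaves a word of $\mathcal L$. If $n$ is too large, we shall find $i<j$ such that

$$z=\min(v^i,v^j)$$

extends both to a solution of the prefix of $w$ ending at cut $i$ and to a solution of the suffix starting at cut $j$. The shorter word is then $K$-feasible, which is a contradiction.

### Step 1: Removing long walks

Call an index $r$ *falling* if, for some cuts $a>b$, there is a walk without contractions from $r^a$ to $r^b$ inside $u_1\cdots u_n$. Two cuts divide this block into three words, each with the same idempotent image. So, if such a walk exists for one pair $a>b$, it exists for all pairs. Hence, for falling $r$, the value $v^t_r$ is nonincreasing in $t$.

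Let $\tau=\lceil\log_{1/\rho}K\rceil$ and $W=d(\tau+1)$. A *position* is a multiple $j$ of $W$ with $2W\le j\le n-2W$. Let $E=O(W\ell)$ be an integer that bounds the error in (W3) for all walks within $W$ consecutive factors $u_i$, for both true and rounded slopes, when $|t|\le K$.

A *right walk at $j$* is a walk in $u_{j+1}\cdots u_{j+W}$ that ends on cut $j$. Suppose that it starts on cut $j+W$ and has at most $\tau$ contractions. Consider its first visits to the cuts $j+W,j+W-1,\dots,j$. Some $d+1$ consecutive ones are joined without contractions, and two of these have the same index. So the walk visits a node $r^t$ with $r$ falling.

Let $R^j_x$ be the maximum of $f_\omega(s)$ over the right walks $\omega$ at $j$ that end at $x^j$, where $s$ is one of the following:

- (a) the lower bound of the first node of $\omega$;
- (b) the value $v^t_r$, if the first node is $r^t$ with $r$ falling;
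- (c) the value under $v$ of the first node, if that node is on cut $j+W$.

Since $v$ is a solution, $R^j_x\le v^j_x$.

A walk of kind (c) either has rounded slope 0, or has a final segment of kind (b) that yields at least as large a value. Therefore

$$|R^j_x-\beta s|\le E$$

for some rounded slope $\beta$, where $s$ is either a member of $B\cup\{K\}$ or a value $v^t_r$ with $r$ falling and $j\le t\le j+W$.

For each $x$, record $\beta$, the constant $s$ or the index $r$, and $R^j_x$ modulo $2E+1$. Suppose that positions $i<j$ have the same records. Since $i+W\le j$ and falling values do not increase, $R^j_x\le R^i_x+2E$. The residues then give $R^j_x\le R^i_x\le v^i_x$. Thus $R^j\le z$.

Define *left walks*, the numbers $L^j_x$, and their records symmetrically, by reversing the order of the cuts. If these records also agree, then $L^i\le z$.

A *link at $j$* is a left or right walk at $j$ that also starts on cut $j$. A link $\omega$ from $y^j$ to $x^j$ has *source* $y$ and *target* $x$. It *holds* at a vector $p\in\mathbb Z^d$ if $f_\omega(p_y)\le p_x$. Every link at $j$ holds at $v^j$.

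> $(\dagger)$ If positions $i<j$ have the same records, and all links at $i$ and at $j$ hold at $z$, then deleting $u_{i+1}\cdots u_j$ leaves a $K$-feasible word.

To see this, take the least valuation $v'$ of the suffix starting at cut $j$ that satisfies its edges, its lower bounds, and $v'(x^j)\ge z_x$ for all $x$. Then $v'\le v$, so the upper bounds hold.

The value $v'(x^j)$ is produced by a walk that starts either with a lower bound or with some $z_y$ at $y^j$. If this walk visits cut $j+W$, its segment after the last visit shows, by (c), that the value is at most $R^j_x$. Otherwise the walk is of kind (a), or it is a link. In every case the value is at most $z_x$.

So $v'$ equals $z$ on cut $j$. The prefix is symmetric, and $(\dagger)$ follows.

### Step 2: Three ways of comparing positions

*Coarse labels.* The coarse label of a position consists of its records and, for each source and target, the largest rounded slope of a link between them, or the fact that there is none. There are $\Lambda^{O(1)}$ coarse labels. Let $I$ be a largest set of positions with the same coarse label, and let $\Omega$ be the set of all links at positions in $I$.

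Let $i\in I$, and let $\omega\in\Omega$ have source $y$ and target $x$. Some link at $i$ has the same source and target, and a rounded slope at least as large. That link holds at $v^i$. By (W3) and $v^i_y\ge\min B$, we obtain

$$f_\omega(v^i_y)\le v^i_x+2E+O(1).\tag{1}$$

Put $E'=2E+c_0$, where $c_0$ is an integer constant exceeding 1 plus the sum of the additive constants in (1) and (W2).

*Fine labels.* For an integer $\kappa\ge0$, the *$\kappa$-label* of a position $i$ consists of:

- the vector $v^i$ modulo $E'M^\kappa$;
- the numbers $v^i_x-\beta v^i_y$, truncated to the interval $[-E-1,E+1]$, for all indices $x,y$ and all slopes $\beta$ of walks with at most $\kappa$ contractions.

There are $(\kappa+1)^{O(1)}$ such slopes, and the truncated numbers are multiples of $M^{-\kappa}$. So the number of $\kappa$-labels is at most some integer $T(\kappa)$ with $\log T(\kappa)=(\kappa+\log\Lambda)^{O(1)}$.

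A link of slope $\beta$ holds at $p$ iff $p_x-\beta p_y\ge f_\omega(p_y)-\beta p_y$. For $p=v^i$, the right-hand side lies in $[-E,E]$. By (W1), we conclude:

> (2) If $i$ and $j$ have the same $\kappa$-label, then a link with at most $\kappa$ contractions holds at $v^i$ iff it holds at $v^j$.

*Origins.* An interval of at most $m$ consecutive positions lies in a factor of length at most $mW\ell$. Because $v$ is the least solution, each of its values in this factor equals $f_\omega(s)$ for a walk $\omega$ inside the factor. Here $s$ is a lower bound, or the value of $v$ at one of the factor's $2d$ ports. By (W3), the value is $\beta s+O(mW\ell)$ for a rounded slope $\beta$.

Choose such a pair $(\beta,s)$ for each coordinate of $v^i$, and call the resulting tuple the *origin* of $i$ in that interval. The number of origins is at most $Q_1=(\log K)^{O(1)}$, independently of $m$. For a constant $c_1$, two positions of the interval with the same origin satisfy

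$$\|v^i-v^j\|_\infty\le c_1mW\ell.\tag{3}$$

### Step 3: Choosing the two cuts

Let $Q_0=\Lambda^{O(1)}$ be $(d+1)2^d$ times the number of coarse labels. Put $\kappa_0=0$. For $h=0,\dots,d$, define

$$m_h=2Q_0Q_1T(\kappa_h)+1,$$

and let $\kappa_{h+1}$ be the least integer greater than $\kappa_h$ such that

$$\rho^{\kappa_{h+1}}\,c_1m_hW\ell\le1.\tag{4}$$

By induction on $h$, both $\kappa_h$ and $\log m_h$ are at most $(\log\Lambda)^{O(1)}$. So the Claim follows if there are fewer than $\max_h m_h$ positions. Suppose instead that their number $N$ is at least $\max_h m_h$.

For $i\in I$ and an index $x$, let $k^i_x$ be the supremum of $k(\omega)$ over the links $\omega\in\Omega$ with target $x$ that fail at $v^i$. This supremum may be infinite, and it is 0 if there is no such link.

There are $d$ indices and $d+1$ intervals $(\kappa_h,\kappa_{h+1}]$. So, for each $i\in I$, we can choose $h$ such that no $k^i_x$ lies in the $h$-th interval. Hence there is a set $I'\subseteq I$ of at least $N/Q_0$ positions that share both $h$ and the set

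$$D=\{x : k^i_x>\kappa_{h+1}\}.$$

Cover the positions by at most $2N/m_h$ intervals of at most $m_h$ consecutive positions. One of them contains more than $Q_1T(\kappa_h)$ members of $I'$. It therefore contains two members $i<j$ with the same origin and the same $\kappa_h$-label.

We show that every link at $i$ or at $j$ holds at $z=\min(v^i,v^j)$. Let $x$ be its target.

*Case $x\notin D$.* A link of $\Omega$ with target $x$ that fails at $v^i$ or at $v^j$ has at most $\kappa_h$ contractions. By (2), it fails at both. Our link holds at one of these vectors, so it holds at both. By monotonicity it holds at $z$.

*Case $x\in D$.* Some $\omega\in\Omega$ with target $x$ and more than $\kappa_{h+1}$ contractions fails at $v^j$. Let $y$ be its source. By (W2), (3), (4) and (1),

$$v^j_x<f_\omega(v^j_y)\le f_\omega(v^i_y)+1+O(1)<v^i_x+E'.$$

The same argument applies with $i$ and $j$ exchanged. Since $v^i_x\equiv v^j_x\pmod{E'}$, it follows that $v^i_x=v^j_x=z_x$. Our link holds at $v^i$ or at $v^j$. Passing from that vector to $z$ keeps the target value and does not increase the source value, so the link holds at $z$.

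By $(\dagger)$, $\mathcal L$ contains a $K$-feasible word shorter than $w$. This contradiction proves the Claim, and with it Theorem 2. □
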